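# Outcome Indistinguishability Is Complete: Which Global Properties of an Evolving Graph Can Be Predicted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online link predictor defines a modeled network, in which each pair is linked with its predicted probability. Outcome indistinguishability (OI) compares this network with the real one through tests that examine one pair at a time. We determine which *global* properties of the two networks can be made to agree.

Take any family of bounded-difference graph statistics on $N$ candidate pairs that includes the edge count. Suppose that some online procedure can grow a synthetic graph matching these statistics to within $o(N)$. The procedure may correlate its edges arbitrarily and need not be calibrated. We prove that there are then $2^{o(N)}$ fixed single-pair tests such that every predictor that is OI for them also matches the statistics, using independent coin flips. In this sense OI is complete for global structure.

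The same families are exactly those that the true edge probabilities always reproduce, and exactly those that a deterministic streaming algorithm can estimate in space $o(N)$. A single entropy parameter controls all of these problems quantitatively. The completeness theorem extends to sparse, adaptively chosen pairs at the cost of one logarithm.

## 1 Introduction

A professional network matters because of its structure. Whether referrals reach a community depends on how the community is attached to the rest of the graph and on how its ties cluster. A platform that hopes to improve this structure needs a model that gets the structure right.

Dwork, Hays, Immorlica, Perdomo and Tankala [9] showed how to predict links in an adversarially evolving graph with a guarantee of *outcome indistinguishability* [10]. No test in a rich class can tell the real outcome of a pair from a coin flipped with the predicted probability. Their tests may inspect the topology around the pair. That topology always comes from the real graph, however, so the guarantee does not say whether the coin flips add up to a realistic network.

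They may not, even when the predictions are perfect. Consider many disjoint triples of people. In each triple two ties form by fair coin flips, and the third forms exactly when the first two did. The true conditional probabilities pass every fixed single-pair test, including tests that count mutual connections. Yet a triple becomes a triangle with probability $1/4$ in the real network and $1/16$ in the modeled one.

This raises the question that we answer here. Which global properties of a network can an online model reproduce, and does reproducing them require anything beyond OI?

### 1.1 Our contributions and related work.

One might expect the remedy to be a richer model, such as one that closes triangles in its own synthetic graph. We prove that richer models do not enlarge the set of properties that can be reproduced against an adversary. Whatever any online generative procedure can match, OI for a suitable class of fixed single-pair tests also matches, with a polynomial loss in relative error. We then characterize these properties in two further ways: through the error of the true probabilities, and through streaming space.

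**Relation to outcome indistinguishability and forecast testing.** Online OI is known to be achievable for finite classes [17], for kernel classes [9, 27], and for online-learnable classes [14]. It has been extended to high-dimensional outcomes [13] and to counterfactual link recommendation [19]. In these works the error is a sum of per-round terms. Multi-sample distinguishers have been studied for independent samples [10, 21], whereas our outcomes are arbitrarily dependent.

Sandroni [25] showed that a test which the truth always passes can also be passed by an ignorant forecaster. His theorem does not say which tests the truth passes, and the example above shows that natural ones fail. Limits of edge-independent graph models for particular statistics appear in [3].

**Relation to mean-field theory and streaming.** Chatterjee and Dembo [4], Eldan [11] and Augeri [1] showed that a function whose gradients have low complexity can be analyzed with product measures. Our entropy condition is a relative of theirs, and its sufficiency is the easy half of our results. The new part is its necessity for prediction. Our streaming theorem is in the spirit of the reduction of turnstile algorithms to linear sketches [20], though the model and the proof differ. We know of no earlier characterization of the global statistics that an online model can match.

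**Paper organization.** Section 2 sets up the problem. Section 3 proves the completeness theorem. Section 4 determines the error of accurate forecasts. Section 5 treats streaming and gives applications to link prediction.

### 1.2 Overview of technical results.

Nature presents up to $T$ of $N$ candidate pairs. For each one, a *simulator* commits to a synthetic outcome before it sees the real outcome. Its error is the expected largest discrepancy between the two graphs over a family $\mathcal A$ of statistics. A *sign test* is a fixed assignment of $\pm1$ to the pairs.

**Theorem 1.1 (Completeness of OI).** *Suppose that some simulator has error at most $\sigma$ against every Nature, and that*
$$\delta=\frac{\sigma\log(eN/T)+\log(eN)}{T}\le 1 .$$
*Then there is a class $\mathcal F$ of sign tests with $\log|\mathcal F|=O(\delta^{1/4}T)$ such that:*

1. *Every forecaster's modeled graph has error at most the forecaster's OI error on $\mathcal F$ plus $O(\delta^{1/8}T)$.*
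2. *Some forecaster has OI error $O(\delta^{1/8}T)$ on $\mathcal F$ against every Nature.*

The tests come from the simulator itself. A simulator that cannot predict some outcomes must get many of them wrong without disturbing the statistics. Its mistakes are therefore nearly harmless edits. We use these edits to turn one graph into another, and we show that the process can stall only if a sign test already separated the original graphs.

**Theorem 1.2 (Characterization).** *Let $T=N\to\infty$. The following are equivalent.*

1. *Some simulator has error $o(N)$.*
2. *The true conditional probabilities have error $o(N)$, uniformly over all evolution laws.*
3. *For every $\varepsilon>0$ there are $2^{o(N)}$ sign tests such that any two graphs differ on $\mathcal A$ by at most their largest difference on these tests plus $\varepsilon N$.*
4. *For every $\varepsilon>0$, a deterministic one-pass algorithm with space $o(N)$ estimates all statistics in $\mathcal A$ to within $\varepsilon N$.*

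Each equivalence is quantitative. Let $H$ be the logarithm of the number of tests in item 3. Up to powers of $\varepsilon$, rescalings of $\varepsilon$ and logarithms, every simulator has error at least $H$, and the streaming space is $H$. In the same sense, the error of the truth lies between $\sqrt{NH}$ and $\varepsilon N+\sqrt{NH}$.

## 2 The Global Link Prediction Problem

**Data.** Let $U$ be a set of $N$ candidate pairs. It may contain all pairs of $n$ people, or only the pairs that a platform considers. A graph is a vector $y\in\{0,1\}^U$. We write $|x|$ for the $\ell_1$ norm, so $|y|$ is the edge count.

A *statistic* is a function $A:\{0,1\}^U\to\mathbb R$ with $|A(y)-A(y')|\le|y-y'|$. It may depend on fixed node features. Examples include cut sizes, the matching number, the edit distance to any nonempty graph property, and suitably scaled subgraph counts.

Throughout, $\mathcal A$ is a family of statistics, possibly infinite, that **contains the edge count**. Define the pseudometric
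$$\rho(y,y')=\sup_{A\in\mathcal A}|A(y)-A(y')| .$$
It satisfies $\big||y|-|y'|\big|\le\rho(y,y')\le|y-y'|$.

**Prediction protocol.** Fix a horizon $T\le N$. In round $t$, Nature names a pair $e_t$ that it has not named before. The algorithm picks $\tilde y_t\in\{0,1\}$ while Nature simultaneously picks $y_t\in\{0,1\}$. Both values are then revealed.

Nature is adaptive and may randomize. It may stop at any time and must stop after $T$ rounds. The outcomes define a real graph $y$ and a modeled graph $\tilde y$. Pairs that were never named are absent from both.

Any randomized strategy for the algorithm is a *simulator*. A *forecaster* is a simulator that chooses a prediction $p_t\in[0,1]$, possibly at random, and draws $\tilde y_t\sim\mathrm{Ber}(p_t)$ with a fresh coin.

**Notation.** Logarithms are natural unless marked otherwise, and $C$ denotes an absolute constant. We write $\mathrm{Ent}$ for entropy and $I$ for mutual information. For a vector $m$, $\mathrm{Ber}(m)$ is the product law with mean $m$. A graph on a subset of $U$ is extended by zeros.

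### 2.1 Formal desiderata.

**Local validity.** A *local test* $g$ computes a value $g_t(p)\in[-1,1]$ from the history, the pair $e_t$ and the prediction $p$. The *OI error* of a forecaster on a class $\mathcal G$ is
$$\mathbb E\max_{g\in\mathcal G}\Big|\sum_t g_t(p_t)(y_t-p_t)\Big| .$$
A sign test $f\in\{\pm1\}^U$ is the local test with $g_t(p)=f(e_t)$.

**Global validity.** We want $\mathbb E\rho(y,\tilde y)$ to be small, and we consider two benchmarks.

- The *simulation error* $\sigma$ is the minimum over simulators of the maximum over Nature of $\mathbb E\rho(y,\tilde y)$.
- An *evolution law* is a strategy for Nature that ignores the algorithm. Its *true forecaster* predicts $q_t=\Pr[y_t=1\mid e_1,y_1,\dots,y_{t-1},e_t]$. The *error of the truth* $\tau$ is the maximum over evolution laws of $\mathbb E\rho(y,\tilde y)$ for the true forecaster.

**Definition 2.1 (Test entropy).** An ordered pair of graphs $(y,y')$ is *admissible* if their union has at most $T$ edges. A sign test $f$ *$\varepsilon$-covers* the pair if
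$$\rho(y,y')\le\langle f,y-y'\rangle+\varepsilon T .$$
A class $\mathcal F$ is an *$\varepsilon$-cover* if every admissible pair is $\varepsilon$-covered by some member. The *test entropy* $H(\varepsilon)$ is the least value of $\log|\mathcal F|$ over $\varepsilon$-covers.

All three of our converses end with the following step.

**Lemma 2.2 (Greedy covering).** *Suppose that for every nonempty set $X$ of admissible pairs, some sign test $\varepsilon$-covers at least a $q$ fraction of $X$. Then $H(\varepsilon)\le\log(3N/q)$.*

*Proof.* Repeatedly apply the hypothesis to the pairs not yet covered. After $j$ steps at most $4^Ne^{-qj}$ remain, so $3N/q$ tests suffice. ∎

A uniformly random sign test agrees with $y-y'$ on its support with probability at least $2^{-T}$. Hence $H(\varepsilon)\le T+\log(3N)$ always. Taking all sign tests also gives $H(\varepsilon)\le N$.

## 3 Completeness of Outcome Indistinguishability

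### 3.1 From local tests to global statistics.

We begin with the easy direction. The algorithm in part 2 is standard: it combines exponential weights with forecast hedging [9, 16, 17]. We include the proof because we reuse it in Section 5.

**Proposition 3.1.** *Let $\mathcal F$ be an $\varepsilon$-cover.*

1. *Every forecaster satisfies*
$$\mathbb E\rho(y,\tilde y)\le\varepsilon T+(\text{OI error on }\mathcal F)+\sqrt{2T\log|\mathcal F|}.$$
*Moreover, $\tau\le\varepsilon T+\sqrt{2T\log|\mathcal F|}$.*
2. *For every finite class $\mathcal G$ of local tests, some forecaster has OI error at most $2\sqrt{T\log(4|\mathcal G|)}$ on $\mathcal G$.*

*Proof.* The pair $(y,\tilde y)$ is admissible, so
$$\rho(y,\tilde y)\le\varepsilon T+\max_{f\in\mathcal F}\sum_tf(e_t)(y_t-\tilde y_t).$$
Split $y_t-\tilde y_t$ as $(y_t-p_t)+(p_t-\tilde y_t)$. The second terms are martingale differences bounded by $1$, and the maximal inequality for sub-Gaussian variables gives the first claim. For the true forecaster, $y_t-\tilde y_t$ is itself such a martingale difference, which gives the second.

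For part 2, set $\gamma=\sqrt{\log(4|\mathcal G|)/T}$. We may assume $\gamma\le1/2$, since otherwise the bound is trivial. Let
$$W_t=\sum_{g\in\mathcal G}\sum_{\pm}\exp\Big(\pm\gamma\sum_{s\le t}g_s(p_s)(y_s-p_s)-\gamma^2t\Big).$$
Since $e^{b-\gamma^2}\le1+b$ for $|b|\le\gamma$, there is a function $Q_t$, known before the prediction is made, with
$$W_t\le W_{t-1}+(y_t-p_t)Q_t(p_t),\qquad |Q_t|\le W_{t-1}/2. \tag{1}$$

If $Q_t(0)\le0$, predict $0$. Otherwise, if $Q_t(1)\ge0$, predict $1$. In the remaining case, find adjacent multiples of $1/T$ between which $Q_t$ changes sign, and randomize between them so that $\mathbb EQ_t(p_t)=0$.

In every case the conditional expectation of $W_t$ is at most $(1+\frac1{2T})W_{t-1}$. The final potential thus has expectation at most $e^{1/2}W_0\le4|\mathcal G|$. By Jensen's inequality, the OI error is at most $\log(4|\mathcal G|)/\gamma+\gamma T$. ∎

### 3.2 From a simulator to local tests.

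**Theorem 3.2.** *For every $\varepsilon\in(0,1]$,*
$$H(\varepsilon)\le C\varepsilon^{-6}\big(\sigma\log(eN/T)+\log(eN)\big).$$

Theorem 1.1 follows by taking $\varepsilon=\delta^{1/8}$ and applying Proposition 3.1.

Fix a simulator with error at most $\sigma$. We may describe it by its conditional probability of answering $1$, given the revealed history and the next pair. Our first lemma says that its mistakes are harmless on any background graph, even one chosen afterwards.

**Lemma 3.3 (Harmless edits).** *Let Nature play adaptively and stop, having named a set $R$ with real outcomes $u$ and simulated outcomes $\tilde u$. Let Nature then choose a graph $v$ disjoint from $R$ with $|R|+|v|\le T$. Then*
$$\mathbb E\big||u|-|\tilde u|\big|\le\sigma,\qquad \mathbb E\rho(u+v,\tilde u+v)\le3\sigma .$$

*Proof.* The first bound holds because $\mathcal A$ contains the edge count.

For the second, consider a Nature that continues by presenting each edge of $v$ with outcome $1$. The simulator answers with some $\tilde v\le v$, and
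$$|v-\tilde v|=\big(|u+v|-|\tilde u+\tilde v|\big)-\big(|u|-|\tilde u|\big).$$
The right side has expectation at most $2\sigma$. Finally,
$$\rho(u+v,\tilde u+v)\le\rho(u+v,\tilde u+\tilde v)+|v-\tilde v| ,$$
and the first term has expectation at most $\sigma$. ∎

*Proof of Theorem 3.2.* Set
$$L=\lceil24/\varepsilon\rceil,\qquad k=\lfloor\sigma L^2\rfloor+1,\qquad K=\log(3T)+k\log\frac{4NL^2}{T},\qquad\gamma=\frac{KL^2}{T}.$$
It suffices to prove $H(\varepsilon)\le2KL^3+\log(6N)$. If $K>T/L^3$, this follows from $H(\varepsilon)\le T+\log(3N)$. So assume $K\le T/L^3$. Then $\gamma\le1/L$ and $k\le T/L^3$.

**The tests.** For a history $h\in(U\times\{0,1\}^2)^\ell$, define a sign test $d(h)$ as follows. Its value on $e$ is $+1$ if the simulator, asked about $e$ after $h$, answers $1$ with probability at least $1/2$. Otherwise its value is $-1$. Where the history or the question cannot occur, use any value.

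Let $\pi$ be the law of $d(h)$ when $\ell$ is uniform in $\{0,\dots,k-1\}$ and $h$ is a uniform string of length $\ell$. Define
$$\Psi(x)=\frac1\gamma\log\mathbb E_{f\sim\pi}\,e^{\gamma\langle f,x\rangle}.$$
The function $\Psi$ is convex and $\Psi(0)=0$. Its gradient lies in $[-1,1]^U$, and its second derivative along each coordinate is at most $\gamma$.

We will show that every admissible pair satisfies
$$\rho(y,y')\le\Psi(y-y')+23T/L. \tag{2}$$

**The repair process.** Fix an admissible pair $(y,y')$. We maintain a graph $z$, initially $y$, and write $x=z-y'$ and $g=\nabla\Psi(x)$. To *repair* a pair $e$ with $x_e\ne0$ is to set $z_e=y'_e$. Define thresholds $r_j=-1+(2j-1)/L$ for $j=1,\dots,L$.

The process runs in *epochs* of $k$ steps. Each epoch starts $L$ fresh, independent copies of the simulator, called *sessions*. Let $h_j$ be the current history of session $j$. A pair $e$ with $x_e\neq0$ is *eligible for $j$* if it has not been used in this epoch and
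$$\text{(a)}\quad x_er_j\le x_eg_e+3/L,\qquad\qquad\text{(b)}\quad d(h_j)_e\ne x_e .$$
Each step proceeds as follows.

1. If every session has fewer than $T/L^2$ eligible pairs, halt.
2. Otherwise take the first session with at least $T/L^2$ eligible pairs, and choose one of these pairs $e$ uniformly at random.
3. Present $e$ to that session with real outcome $y_e$. If the session answers wrongly, repair $e$.

By (b), each step makes a repair with conditional probability at least $1/2$. There are at most $T$ repairs, so the expected number of steps is at most $2T$. The expected number of epochs is therefore at most $2T/k+1\le3T/k$.

Let $z^*$, $x^*$ and $g^*$ be the values when the process halts. We establish four estimates.

**(i) Repairs barely change the statistics.** Condition on the start of an epoch. From the viewpoint of any one session, the rest of the process is an adaptive, randomized Nature.

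The sessions use disjoint sets of pairs, so we may apply their repairs one session at a time. Session $j$ then changes a graph $u+v$ into $\tilde u+v$, where $u$ and $\tilde u$ are its real and simulated outcomes. All pairs involved lie in the union of $y$ and $y'$, so Lemma 3.3 applies. Summing over sessions and epochs gives
$$\mathbb E\rho(y,z^*)\le3\sigma L\cdot3T/k\le9T/L. \tag{3}$$

**(ii) Repairs barely raise the potential.** By (a), a repair of $e$ in session $j$ increases $\Psi(x)$ by at most
$$-x_eg_e+\gamma/2\le-r_jx_e+3/L+\gamma/2 .$$
Over the repairs of one session, the values $x_e$ sum to $|u|-|\tilde u|$. By Lemma 3.3, the terms $-r_jx_e$ thus contribute at most $\sigma$ per session in expectation. Hence
$$\mathbb E\Psi(x^*)\le\Psi(y-y')+\Big(\frac3L+\frac\gamma2\Big)T+\sigma L\cdot\frac{3T}k\le\Psi(y-y')+\frac{6.5\,T}L. \tag{4}$$

**(iii) At the halt, the sessions beat the potential unless little remains.** Let $d_j=d(h_j)$ at the halt. For $e$ in the support of $x^*$, put $a_e=x_e^*g_e^*\in[-1,1]$, and let $\phi_e$ be the fraction of indices $j$ for which (a) holds. The thresholds are symmetric about $0$ with spacing $2/L$, so
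$$2\phi_e-1\ge\min\{1,\,a_e+2/L\}\ge a_e+(1-a_e)/L .$$

For each $j$, the test $d_j$ agrees with $x^*$ on all pairs satisfying (a), with at most $T/L^2+k$ exceptions. The exceptions are the eligible pairs and the pairs already used in the epoch. Therefore
$$\frac1L\sum_j\langle d_j,x^*\rangle\ge\Big(1-\frac1L\Big)\langle g^*,x^*\rangle+\frac{|x^*|}L-2\Big(\frac T{L^2}+k\Big).$$
Convexity gives $\langle g^*,x^*\rangle\ge\Psi(x^*)$. Rearranging,
$$|x^*|-\Psi(x^*)\le\sum_j\big(\langle d_j,x^*\rangle-\Psi(x^*)\big)+\frac{2T}L+2kL. \tag{5}$$

**(iv) The sessions cannot beat the potential by much.** Fix $j$ and condition on the start of an epoch, where $x=x^\circ$. Each pair given to session $j$ is uniform on a set of size at least $T/L^2$. So the session reaches a given history of length $\ell$ with probability at most $(L^2/T)^\ell$. In the definition of $\pi$, that history has probability $k^{-1}(4N)^{-\ell}$. It follows that
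$$\mathbb E\sum_{h\text{ reached},\ \text{length}(h)<k}e^{\gamma(\langle d(h),x^\circ\rangle-\Psi(x^\circ))}\le k\Big(\frac{4NL^2}T\Big)^k .$$

Summing over epochs gives a total of at most $e^K$. This sum includes the term for the history of session $j$ at the halt.

Now let $x^\circ$ refer to the last epoch. Jensen's inequality gives $\mathbb E[\langle d_j,x^\circ\rangle-\Psi(x^\circ)]\le K/\gamma$. Since $|x^*-x^\circ|\le k$,
$$\mathbb E\big[\langle d_j,x^*\rangle-\Psi(x^*)\big]\le T/L^2+2k. \tag{6}$$

**Conclusion.** By (5) and (6),
$$\mathbb E|x^*|\le\mathbb E\Psi(x^*)+3T/L+4kL\le\mathbb E\Psi(x^*)+7T/L .$$
Also $\rho(y,y')\le\rho(y,z^*)+|x^*|$. Combining these with (3) and (4) proves (2).

Finally, let $x=y-y'$, and let $q$ be the $\pi$-probability that $\langle f,x\rangle\ge\Psi(x)-1/\gamma$. Then
$$e^{\gamma\Psi(x)}\le e^{\gamma\Psi(x)-1}+qe^{\gamma T}.$$
Since $\Psi(x)\ge-T$, we get $q\ge\frac12e^{-2\gamma T}$. Since $1/\gamma\le T/L$, inequality (2) shows that each such $f$ $\varepsilon$-covers $(y,y')$.

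Averaging over $\pi$ verifies the hypothesis of Lemma 2.2. Thus $H(\varepsilon)\le2KL^2+\log(6N)$. ∎

**Discussion.** The proof assumes nothing about how the simulator works. It may consult its own synthetic topology, or deliberately err to compensate for earlier mistakes. The extracted tests, in contrast, depend on neither the current graph nor the prediction.

The edge count enters only through Lemma 3.3, and some such requirement is needed. For example, a simulator can match the triangle count alone on disjoint triples to within $o(N)$ when they arrive one after another. It copies the previous real triple.

## 4 The Error of Accurate Forecasts

For the rest of the paper, $T=N$. Theorem 3.2 bounds the error of every simulator from below by roughly $H$. Accurate forecasters incur the larger error $\sqrt{NH}$. The next result is a nonlinear analogue of Sudakov's minoration.

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$,*
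$$H(\varepsilon)\le\frac{C\tau^2}{\varepsilon^4N}+\log\frac{12N}\varepsilon,\qquad\qquad\tau\le\varepsilon N+\sqrt{2NH(\varepsilon)} .$$
*Furthermore, there are an evolution law and a single local test $g$ such that, under this law, every forecaster has*
$$\mathbb E\rho(y,\tilde y)+(\text{OI error on }\{g\})\ge\tau .$$

**Technical approach.** We tilt an arbitrary distribution on graphs until weak observations reveal almost nothing about its mean. This idea comes from pinning and localization arguments [12, 23]. We then show that $\mathcal A$ cannot distinguish the tilted distribution from the product law with the same mean.

*Proof.* The upper bound on $\tau$ is in Proposition 3.1.

For the last claim, take a law attaining $\tau$ and let $g_t(p)=\operatorname{sign}(q_t-p)$. The OI error is at least $\mathbb E\sum_t|q_t-p_t|$. This quantity bounds the expected Hamming distance between the modeled graphs of the given forecaster and the true one, when both are drawn with the same uniform variables. The claim follows from the triangle inequality.

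It remains to bound $H(\varepsilon)$. We use one consequence of the definition of $\tau$. Fix $R\subseteq U$ and $m\in[0,1]^R$. Let $u,\tilde u\sim\mathrm{Ber}(m)$, and let $v$ be a random graph disjoint from $R$. Suppose that $\tilde u$ is independent of $(u,v)$. Then
$$\mathbb E\rho(u+v,\tilde u+v)\le\tau. \tag{7}$$
Indeed, the left side is largest when $v$ is a deterministic function of $u$. In that case it is the error of the truth for the law that presents $R$ and then the edges of $v$.

**The tilt.** Let $X$ be a nonempty set of pairs $\omega=(y,y')\in\{0,1\}^{2N}$, and let $\alpha>0$. Choose a law $\nu$ on $X$ that maximizes
$$\mathrm{Ent}(\nu)+\alpha\|\mathbb E_\nu\omega\|_2^2 ,$$
and write $M=(m,m')$ for its mean.

The maximizer has full support, and stationarity gives $\nu(\omega)\propto e^{2\alpha\langle M,\omega\rangle}$. Since $0\le\langle M,\omega\rangle\le2N$,
$$\nu(\omega)\le e^{4\alpha N}/|X|. \tag{8}$$

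Let $\omega\sim\nu$, and let $O$ be any discrete random variable jointly distributed with $\omega$. Every conditional law of $\omega$ given $O$ is a competitor in the maximization. Averaging over $O$ gives
$$\alpha\,\mathbb E\big\|\mathbb E[\omega\mid O]-M\big\|_2^2\le I(\omega;O). \tag{9}$$

**One interpolation step.** For $s\in[0,1]$, let $\varphi(s)=\mathbb E\rho(y,z)$, where $z\sim\mathrm{Ber}((1-s)y+sm)$ given $\omega$. Fix $\beta\in(0,1]$.

Put each pair in $R$ independently with probability $s$, and let $v$ be the restriction of $y$ to $U\setminus R$. On $R$, draw $u\sim\mathrm{Ber}(m+\beta(y-m))$ and, independently, $\tilde u\sim\mathrm{Ber}(m)$. Then $\tilde u+v$ has the law of $z$ at parameter $s$, and $u+v$ has the law of $z$ at parameter $s(1-\beta)$. Hence
$$\varphi(s)-\varphi(s(1-\beta))\le\mathbb E\rho(u+v,\tilde u+v).$$

Let $O=(R,u)$. We bound $I(\omega;O)$ by the expected Kullback–Leibler divergence of the law of $O$ given $\omega$ from the law of $(R,\tilde u)$. Bounding that divergence by $\chi^2$ in each coordinate gives
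$$I(\omega;O)\le s\sum_{e:\,0<m_e<1}\frac{\beta^2\,\mathbb E(y_e-m_e)^2}{m_e(1-m_e)}\le s\beta^2N. \tag{10}$$

Order $U$, and let $O_{<e}$ be the part of $O$ concerning the pairs before $e$. For $e\in R$,
$$\Pr[u_e=1\mid R,u_{<e}]-m_e=\beta\big(\mathbb E[y_e\mid O_{<e}]-m_e\big).$$

We now couple one coordinate at a time, as in [22]. Using fresh randomness, modify $u_e$ to a bit $u_e^*$ whose conditional mean is exactly $m_e$. The probability of a change can be taken to be the absolute value of the difference just displayed. Given $R$, the resulting vector $u^*$ has law $\mathrm{Ber}(m)$ on $R$.

The event $e\in R$ is independent of $O_{<e}$. So Jensen's inequality, Cauchy–Schwarz, (9) and (10) give
$$\mathbb E|u-u^*|=s\beta\sum_e\mathbb E\big|\mathbb E[y_e\mid O_{<e}]-m_e\big|\le s\beta\;\mathbb E\big|\mathbb E[y\mid O]-m\big|\le s\beta\cdot N\beta\sqrt{s/\alpha}.$$
Applying (7) to $u^*$, conditionally on $R$, we obtain
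$$\varphi(s)-\varphi(s(1-\beta))\le\tau+s\beta\cdot N\beta\sqrt{s/\alpha}. \tag{11}$$

**Summing the steps.** For an integer $J\ge1$, let $s_i=(i/J)^2$ and $\beta_i=1-s_{i-1}/s_i\le2/i$. Then $\beta_i\sqrt{s_i}\le2/J$ and $\sum_{i=1}^Js_i\beta_i=1$. Since $\varphi(0)=0$, summing (11) yields
$$\varphi(1)\le J\tau+\frac{2N}{J\sqrt\alpha}.$$
The same argument applies to $y'$ and $m'$.

The laws $\mathrm{Ber}(m)$ and $\mathrm{Ber}(m')$ can be coupled at expected distance $|m-m'|$. For $f=\operatorname{sign}(m-m')$, with ties broken arbitrarily, this distance equals $\mathbb E\langle f,y-y'\rangle$. Put $D=\rho(y,y')-\langle f,y-y'\rangle$. The triangle inequality gives
$$\mathbb ED\le2J\tau+\frac{4N}{J\sqrt\alpha}.$$

If $8\tau>\varepsilon N$, the theorem follows from $H(\varepsilon)\le N$. Otherwise take $J=\lfloor\varepsilon N/(8\tau)\rfloor$ and $\sqrt\alpha=16/(\varepsilon J)$. Then $\mathbb ED\le\varepsilon N/2$.

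Since $D\ge-N$, Markov's inequality gives $\nu(D\le\varepsilon N)\ge\varepsilon/4$. By (8), the test $f$ $\varepsilon$-covers at least an $(\varepsilon/4)e^{-4\alpha N}$ fraction of $X$. Lemma 2.2 finishes the proof, because $\alpha N=O(\tau^2/(\varepsilon^4N))$. ∎

**Example 4.2 (The dependence on $H$ is tight).** Split $U$ into $b$ equal blocks, and let $\mathcal A$ consist of all signed sums of the block counts. Then $H(0)\le b\log2$.

For a lower bound, let $y$ be a random union of blocks and let $y'$ be its complement. Then $\rho(y,y')=N$. By Hoeffding's inequality, a fixed test $\frac12$-covers this pair with probability at most $e^{-b/8}$. So $H(1/2)\ge b/8$.

A simulator that repeats the previous real outcome in the same block has error at most $b$. On the other hand, $\tau=\Theta(\sqrt{bN})$, by Proposition 3.1 and the law of independent fair coins. Thus both the linear dependence in Theorem 3.2 and the square root in Theorem 4.1 are best possible.

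**Relation to gradient complexity.** For an $\varepsilon$-cover $\mathcal F$ and $A\in\mathcal A$, define
$$B(z)=\min_{y'}\Big(A(y')+\max_{f\in\mathcal F}|\langle f,z-y'\rangle|\Big).$$
This function is within $\varepsilon N$ of $A$ on all graphs. Its gradient lies almost everywhere in $\pm\mathcal F$, a set of Gaussian width at most $\sqrt{2N\log(2|\mathcal F|)}$. So every statistic that can be simulated together with the edge count is uniformly close to a function with low-complexity gradients.

## 5 Streaming and Applications to Link Prediction

### 5.1 Test entropy is streaming space.

Consider a deterministic automaton that reads the edges of $y$ once, in an arbitrary order. Its final state must determine every $A(y)$, for $A\in\mathcal A$, to within $\varepsilon N$. Let $S(\varepsilon)$ be the logarithm of the least possible number of states.

**Theorem 5.1.** *For every $\varepsilon\in(0,1]$,*
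$$H(7\varepsilon)\le16\,\varepsilon^{-6}S(\varepsilon)+\log(24N/\varepsilon).$$
*If $h=H(\varepsilon)+\log4$ is at most $N$, then*
$$S(3\varepsilon)\le C\varepsilon^{-2}h\log^4(2N/h).$$

*Proof.* Write $S=S(\varepsilon)$. For the first bound we may assume $S\le\varepsilon^6N/16$, since $H(7\varepsilon)\le N$.

Let $J=\lceil\varepsilon^{-2}\rceil$, and let $\omega=(y,y')$ be uniform on a nonempty set $X$ of pairs. Independently, assign the elements of $U$ to $J$ blocks by a uniformly random map $P$. Run the automaton on $y$, block by block, with a fixed order inside each block. Do the same for $y'$. Let $Z$ record the states at the ends of the blocks in both runs. It takes at most $e^{2JS}$ values.

Put $\omega^1=\omega$. Draw $\omega^2,\dots,\omega^J$ independently from the conditional law of $\omega$ given $(P,Z)$. Let $y^P$ be the graph that takes block $j$ from $y^j$, and define $y'^P$ in the same way.

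These spliced graphs pass through the recorded states. So $\rho(y,y^P)$ and $\rho(y',y'^P)$ are at most $2\varepsilon N$. With $B=\rho(\cdot,y')$, it follows that
$$\rho(y,y')\le4\varepsilon N+B(y^P)-B(y'^P). \tag{12}$$

Suppose for a moment that $P$ were independent of $\omega^1,\dots,\omega^J$. Given these copies, the spliced graphs would have laws $\mathrm{Ber}(\bar y)$ and $\mathrm{Ber}(\bar y')$, where bars denote averages over the copies. Then $B(y^P)-B(y'^P)$ would have mean at most $|\bar y-\bar y'|$. It has bounded differences $2$ in $P$, so it would be sub-Gaussian with variance proxy $N$.

The actual dependence is small:
$$I(P;\omega^1,\dots,\omega^J)\le J\big(\log|X|-\mathrm{Ent}(\omega\mid P,Z)\big)\le2J^2S .$$
The Donsker–Varadhan inequality therefore gives
$$\mathbb E\big[B(y^P)-B(y'^P)\big]\le\mathbb E|\bar y-\bar y'|+2J\sqrt{NS}\le\mathbb E|\bar y-\bar y'|+\varepsilon N .$$

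Let $f=\operatorname{sign}\mathbb E[y-y'\mid P,Z]$. The copies are conditionally independent, so
$$\mathbb E|\bar y-\bar y'|\le\mathbb E\langle f,y-y'\rangle+N/\sqrt J .$$
Together with (12), this gives $\mathbb E[\rho(y,y')-\langle f,y-y'\rangle]\le6\varepsilon N$.

By Markov's inequality, $f$ $7\varepsilon$-covers $\omega$ with probability at least $\varepsilon/8$. Fix the best value of $P$, and then the best of the at most $e^{2JS}$ resulting tests. This test covers an $(\varepsilon/8)e^{-2JS}$ fraction of $X$, and Lemma 2.2 gives the first bound.

The second bound uses the merge-and-reduce method [5]. Let $\mathcal F$ be an optimal $\varepsilon$-cover, $\Lambda=\log_2(2N/h)$ and $k=\lceil2h\Lambda^2/\varepsilon^2\rceil$. If $2k>N$, store the whole graph.

Otherwise, keep a buffer at each level $j\ge0$, whose edges have weight $2^j$. New edges enter level $0$. When a buffer reaches $2k$ edges, pair them up, promote one edge of each pair to the next level, and discard the rest. By Hoeffding's inequality and a union bound, some choice changes the weighted sum of every $f\in\mathcal F$ by at most $2^j\sqrt{8kh}$.

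Level $j$ is emptied at most $N/(2^{j+1}k)$ times, and at most $\Lambda$ levels are used. So the final weighted sample agrees with $y$ on every test to within $\Lambda N\sqrt{2h/k}\le\varepsilon N$.

Output the statistics of any graph that agrees with the sample to this accuracy. That graph is within $3\varepsilon N$ of $y$ in $\rho$. Each buffer takes space $O(k\Lambda)$, which gives the bound. ∎

*Proof of Theorem 1.2.* Item 3 says that $H(\varepsilon)=o(N)$ for every $\varepsilon>0$. Proposition 3.1 shows that it implies items 1 and 2. Theorems 3.2 and 4.1 give the two converses. Theorem 5.1 shows that items 3 and 4 are equivalent. ∎

### 5.2 Specializing the characterization to networks.

**Testable parameters.** Let $U$ consist of all pairs of $n$ nodes. For graphs $G$ and $G'$, let $d_\square(G,G')$ be the maximum over node sets $V_1,V_2$ of $|e_G(V_1,V_2)-e_{G'}(V_1,V_2)|/n^2$.

A bounded graph parameter is *testable* if it can be estimated from a random induced subgraph of constant size. We use the following fact from [2]. For every testable parameter and every $\varepsilon>0$, there is an $\varepsilon'>0$ such that sufficiently large graphs with $d_\square<\varepsilon'$ differ in the parameter by at most $\varepsilon$.

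The tests in Theorem 1.1 need not be efficiently enumerable. For testable parameters, however, the matrix-weights method of [18] gives an efficient forecaster.

**Proposition 5.2.** *For any polynomial-size class $\mathcal G$ of efficiently computable local tests, there is a polynomial-time forecaster with OI error $O(\sqrt{N\log(4|\mathcal G|)})$ on $\mathcal G$ and*
$$\mathbb E\,d_\square(y,\tilde y)=O\big(\sqrt{\log n/n}\big).$$
*Its modeled graph therefore matches the real graph asymptotically on every testable parameter.*

*Proof.* Let $E_t$ be the adjacency matrix of the single edge $e_t$. Put
$$M_t=\sum_{s\le t}(y_s-p_s)E_s,\qquad D_t=\sum_{s\le t}E_s^2\preceq nI .$$
Let $\gamma=\sqrt{\log(4n)/n}$, which is at most $1/2$ for large $n$, and define
$$W_t'=\sum_\pm\operatorname{tr}\exp(\pm\gamma M_t-\gamma^2D_t).$$
For $|a|\le1$ we have $\exp(\gamma aE_t-\gamma^2E_t^2)\preceq I+\gamma aE_t$. By the Golden–Thompson inequality, $W'_t$ satisfies (1).

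Run the algorithm of Proposition 3.1 on the sum $W_t/W_0+W_t'/W_0'$, which also satisfies (1). This gives the stated OI error, and the final matrix satisfies $\mathbb E\|M\|_{\mathrm{op}}=O(\sqrt{n\log n})$.

With $\tilde y_s$ in place of $y_s$, the matrix potential is a supermartingale, so the same norm bound holds. Finally, $d_\square$ is at most $1/n$ times the operator norm of the difference of the adjacency matrices. ∎

**Triadic closure.** Let $U$ be the edge set of a graph in which every edge lies in exactly one triangle. Let $\mathcal A$ consist of the edge count and the triangle count.

Draw $y$ by including each triangle whole with probability $1/2$. Draw $y'$ by including each edge independently with probability $1/2$. The two triangle counts differ by $N/8-o(N)$ with high probability.

For each fixed $f$, the quantity $\langle f,y-y'\rangle$ is a sum of $N/3$ independent, bounded terms of mean zero. It exceeds $N/20$ with probability $e^{-\Omega(N)}$. Hence $H(1/20)=\Omega(N)$, and Theorem 3.2 gives $\sigma=\Omega(N)$.

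Such host graphs exist with $N=n^{2-o(1)}$ edges [24]. On their subgraphs, the triangle count equals the edit distance to triangle-freeness. So even with $T=n^{2-o(1)}$ pairs, no online model can match both this distance and the edge count to within $o(T)$. With $T=\Theta(n^2)$ pairs, Proposition 5.2 matches both, because the normalized distance is testable [15].

**Scope.** The theorems concern statistics with bounded differences. The lower bounds use Nature's freedom to choose the order of the pairs, which it also has in [9]. Theorems 4.1 and 5.1 are proved for $T=N$ only, and we have not determined the best powers of $\varepsilon$. It remains open which families of small test entropy admit efficient forecasters.
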